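# Two heads are hard to find: tight exponents for reducing repeated heads in inequivalent Horn formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting a variable from a definite Horn formula by replacement opens one branch for each clause having that variable as its head. Liberatore proved that an inequivalent formula can be rewritten with one clause per head in polynomial time, whenever such a rewriting exists. Inequivalent means that equivalent sets of variables are equivalent to their intersection. This article determines what is left of that guarantee with two clauses per head.

Fix $s\ge2$. Let an inequivalent formula have $n$ variables, bodies of at most $s$ variables, and an equivalent form with at most two clauses per head. An equivalent form with $O(n^{1-1/s})$ clauses per head can be found in polynomial time. No smaller exponent is possible unless P = NP. For clauses of three literals the exponent is therefore $1/2$; it rises to $1$ if inequivalence is dropped. Matching exponents are also given for inequivalent formulae whose best form has about $n^\kappa$ clauses per head, for every rational $\kappa$ between $0$ and $s-1$.

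**Keywords:** logical forgetting, Horn formulae, convex geometries, hardness of approximation.

## 1 Introduction

Forgetting removes variables from a formula without changing what it says about the others. In a definite Horn formula, it can be done by replacing a variable with the bodies of the clauses that derive it [Lib20a]. Each of these clauses opens a branch of the computation. Equivalent formulae give equivalent results, so the branching can be reduced by rewriting the formula first.

An example is
$$\{x\to y,\ y\to z,\ z\to x,\ a\to x,\ b\to x,\ c\to x\}.$$
Four clauses have head $x$. But the loop can be entered anywhere: $b\to x$ may become $b\to y$, and $c\to x$ may become $c\to z$. The result is equivalent and has at most two clauses per head.

Liberatore [Lib20b] studied the best case, one clause per head. His algorithm takes polynomial time, and finds such a form whenever it exists and the formula is *inequivalent*. This class properly contains the acyclic formulae. He also pointed out that this is the first case of a minimization problem, whose measure is the largest number of clauses sharing a head. For formulae with no single-head form, he proposed using the algorithm anyway to reduce the repetitions.

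How much reduction can a polynomial algorithm guarantee?

The answer changes sharply between one head and two. In the following table, $n$ is the number of variables, $s\ge2$ and $\varepsilon>0$ are constants, and the entries count clauses per head.

| input formula | its best form has | found in polynomial time | NP-hard to guarantee |
|---|---|---|---|
| acyclic | $k$ | $k$ [HK95] | |
| inequivalent | $1$ | $1$ [Lib20b] | |
| inequivalent, bodies of size at most $s$ | $2$ | $O(n^{1-1/s})$ | $n^{1-1/s-\varepsilon}$ |
| arbitrary | $2$ | $2n$, from [Mai80] | $n^{1-\varepsilon}$, with bodies of size at most two |

The contributions of this article are:

- a polynomial algorithm for inequivalent formulae with bodies of size at most $s$, which produces at most $s^2k(kn)^{1-1/s}$ clauses per head when $k$ are possible (Theorem 1);
- a lower bound showing that the better of this bound and the classical $kn$ is optimal up to a factor $n^\varepsilon$ unless P = NP, for $k=2$ and for $k$ growing as any fixed rational power of $n$ up to $n^{s-1}$ (Theorem 2).

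The measure also appears in the theory of closure systems. Defrain, Ohana and Vilmin [DOV25] call it conclusion-degree, and use it as a parameter for enumeration on acyclic formulae. Inequivalent formulae that entail no variable are known in that theory as bases of convex geometries [EJ85].

Earlier work on hardness concerns the total size of a formula. Minimizing it is NP-hard on convex geometries [Bic22], and polynomial on several subclasses [MNV26]. On arbitrary definite Horn formulae, the number of clauses is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ [BG14], and approximable within $(1/4+\delta)n$ for every $\delta>0$ [BCM26]. Total size can be minimized separately on each class of equivalent bodies. The number of clauses per head cannot, because different classes compete for the same heads. The exponent $1-1/s$ comes from this competition.

Section 2 gives the definitions, and Section 3 the algorithm. Section 4 encodes a monotone circuit in an inequivalent formula, and Section 5 builds the circuits to be encoded. Section 6 combines them into the lower bounds.

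## 2 Preliminaries

A formula is a finite set of definite Horn clauses $B\to x$. The body $B$ is a set of variables, and the head $x$ is a variable not in $B$. Equivalent formulae are taken over the same variables. A model is identified with the set of variables it makes true.

The closure of a set of variables is
$$\mathrm{cl}(A)=\{x\mid F\models A\to x\},$$
written $BCN(A,F)$ in [Lib20b]. It is the least model of $F$ containing $A$. Forward chaining computes it in polynomial time, using only clauses whose bodies are contained in $\mathrm{cl}(A)$.

**Definition 1.** A formula is *$k$-head* if no variable is the head of more than $k$ clauses. The *head number* $\mathrm{hn}(F)$ is the least $k$ such that $F$ is equivalent to a $k$-head formula.

**Definition 2** ([Lib20b]). A formula is *inequivalent* if $\mathrm{cl}(A)=\mathrm{cl}(B)$ implies $\mathrm{cl}(A\cap B)=\mathrm{cl}(A)$.

Both the head number and inequivalence depend only on the models. Bounds on the size of bodies always refer to the given formula; the equivalent formulae in Definition 1 are unrestricted. Recognizing inequivalence is coNP-complete [Bic22], so it is treated as a promise on the input.

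The *graph* of a formula has an edge from $y$ to $x$ whenever a clause has $y$ in its body and $x$ as its head. A formula is *acyclic* if it is equivalent to one whose graph has no cycle.

Two classical results bound what polynomial time achieves.

The first is that an acyclic formula has a unique equivalent form that is prime and irredundant [HK95]. This form is reached from any equivalent formula by shrinking bodies and deleting clauses. Neither operation repeats a head, so this form attains the head number.

The second is that an equivalent formula with the least number of distinct bodies can be computed in polynomial time [Mai80, GD86].

**Lemma 1.** *If $F$ has $n$ variables and $\mathrm{hn}(F)\le k$, an equivalent $kn$-head formula can be computed in polynomial time.*

*Proof.* A $k$-head formula has at most $kn$ clauses. A form with the least number of bodies therefore has at most $kn$ bodies. Clauses with the same head have different bodies. ∎

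## 3 What inequivalence buys

### 3.1 One head means no cycle

Some inequivalent formulae are cyclic. None of those has a single-head form.

**Lemma 2.** *An inequivalent formula with head number at most one is acyclic.*

*Proof.* Inequivalence is preserved by equivalence, so the formula can be assumed single-head. Suppose its graph has a cycle, and let $Z$ be the set of variables of a shortest one. It has at least two elements. Each is the head of exactly one clause. The body of that clause meets $Z$ exactly in the preceding variable of the cycle, since any other edge within $Z$ would give a shorter cycle.

The set $M$ of the variables outside $Z$ is therefore a model. Adding any one variable of $Z$ to it derives the whole cycle. For distinct $x,y\in Z$, the sets $M\cup\{x\}$ and $M\cup\{y\}$ thus have the same closure, while their intersection $M$ has a smaller one. This contradicts inequivalence. ∎

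Two heads are thus the first case where an inequivalent formula may need a cycle in its best form. The rest of this section shows that inequivalence still helps there.

### 3.2 The bodies that cannot be avoided

An inequivalent formula leaves no real choice of bodies, only of heads. This is known for convex geometries [EJ85, MNV26]. The next two lemmas state it in the form needed here, with empty bodies allowed. Throughout, $F$ is inequivalent.

The *extreme variables* of a model $C$ are
$$\mathrm{ex}(C)=\{x\in C\mid C\setminus\{x\}\text{ is a model}\}.$$

**Lemma 3.** *If $C$ is a model, $\mathrm{ex}(C)$ is the least set whose closure is $C$.*

*Proof.* The sets of closure $C$ are closed under intersection, so a least one exists. A variable $x\in C$ is outside it exactly when $\mathrm{cl}(C\setminus\{x\})=C$. This is the same as $C\setminus\{x\}$ not being a model. ∎

Let $\mathrm{LOW}(A)$ be the set of all clauses $B\to x$ entailed by $F$ such that $\mathrm{cl}(B)\subsetneq\mathrm{cl}(A)$. A set $A$ is *essential* if $A=\mathrm{ex}(\mathrm{cl}(A))$ and $\mathrm{LOW}(A)\not\models A\to\mathrm{cl}(A)$. Different essential sets have different closures.

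**Lemma 4.** *Let $G$ be any formula equivalent to $F$.*

1. *For every essential $A$, some body $B$ of $G$ satisfies $\mathrm{cl}(B)=\mathrm{cl}(A)$, and hence $A\subseteq B$.*
2. *If $F\models H$, and $H\cup\mathrm{LOW}(A)\models A\to\mathrm{cl}(A)$ for every essential $A$, then $H\equiv F$.*
3. *Replacing every body $B$ of $G$ with $\mathrm{ex}(\mathrm{cl}(B))$, and then deleting the clauses whose bodies are not essential, preserves equivalence.*
4. *The essential sets can be computed from $F$ in polynomial time.*

*Proof.* (1) Forward chaining from $A$ in $G$ only uses bodies $B$ with $\mathrm{cl}(B)\subseteq\mathrm{cl}(A)$. If all these containments were strict, $A$ would not be essential. Lemma 3 gives $A\subseteq B$.

(2) The claim $H\models B\to\mathrm{cl}(B)$ is proved by induction on $|\mathrm{cl}(B)|$. Let $A=\mathrm{ex}(\mathrm{cl}(B))$, a subset of $B$ with the same closure. By induction, $H\models\mathrm{LOW}(A)$. Hence $H\models A\to\mathrm{cl}(A)$: by assumption if $A$ is essential, and by definition if it is not.

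(3) The new clauses are entailed by $F$. For essential $A$, every clause of $G$ used in chaining from $A$ is either in $\mathrm{LOW}(A)$ or subsumed by a new clause of body $A$. Point 2 applies.

(4) By Point 1, the only candidates are the sets $\mathrm{ex}(\mathrm{cl}(B))$ for the bodies $B$ of $F$. Each clause of $\mathrm{LOW}(A)$ is derived by chaining with clauses of $F\cap\mathrm{LOW}(A)$. A candidate $A$ can therefore be tested using these clauses only. ∎

### 3.3 The algorithm

Each essential set $A$ needs enough heads to derive its closure. Taking all of $\mathrm{cl}(A)\setminus A$ works, but may give the same head to every body.

A better choice is to fix a *pivot* $a\in A$. Since $a$ is extreme, $\mathrm{cl}(A)\setminus\{a\}$ is a smaller model. It suffices to derive the extreme variables of that model, as lower clauses derive the rest. The point is that each variable can be selected by only a few pivots. What remains is to avoid using any pivot too often, which is done by the usual removal of a vertex of least degree.

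**Algorithm 1.**

1. Let $\mathcal E$ be the family of nonempty essential sets.
2. Let $H=\{\emptyset\to x\mid x\in\mathrm{cl}(\emptyset)\}$.
3. While $\mathcal E$ is not empty:
   - among the variables occurring in $\mathcal E$, choose a pivot $a$ that belongs to the fewest sets;
   - for every $A\in\mathcal E$ containing $a$, remove $A$ from $\mathcal E$ and add to $H$ the clauses $A\to x$ with $x\in\mathrm{ex}(\mathrm{cl}(A)\setminus\{a\})\setminus A$.
4. Return $H$.

The head $x$ is selected by testing whether $\mathrm{cl}(A)\setminus\{a,x\}$ is a model. Liberatore's algorithm examines the same sets, but uses them to choose a body for a given head.

**Lemma 5.** *If Algorithm 1 adds $A\to x$ while the pivot is $a$, every formula equivalent to $F$ has a clause with head $x$ and with $a$ in its body.*

*Proof.* Let $C=\mathrm{cl}(A)$. Since $x\in C\setminus A$ and $A=\mathrm{ex}(C)$, the set $C\setminus\{x\}$ is not a model. It violates a clause of the given equivalent formula. Since $C$ is a model, that clause is $B\to x$ with $B\subseteq C\setminus\{x\}$. By the choice of $x$, the set $C\setminus\{a,x\}$ is a model. It cannot contain $B$, so $a\in B$. ∎

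**Theorem 1.** *Let $F$ be an inequivalent formula with $n$ variables and bodies of size at most $s$, and let $\mathrm{hn}(F)\le k$, where $s,k\ge1$. Algorithm 1 returns in polynomial time an equivalent formula with at most*
$$s^2k\,(kn)^{1-1/s}$$
*clauses per head.*

*Proof.* The running time follows from Lemma 4(4). All clauses of $H$ are entailed by $F$.

Let $A$ be a nonempty essential set with pivot $a$, and let $D=\mathrm{cl}(A)\setminus\{a\}$. The formula $H$ derives $\mathrm{ex}(D)$ from $A$. By Lemma 3, $\mathrm{LOW}(A)$ derives $D$ from $\mathrm{ex}(D)$. Together with $a\in A$, this gives all of $\mathrm{cl}(A)$. The empty set is covered by Step 2. Lemma 4(2) proves $H\equiv F$.

By Lemma 4(1), there are at most $kn$ essential sets, each of size at most $s$. Suppose that $m$ of them remain at some iteration, and that they cover $p$ variables. Each is the set of entries of an $s$-tuple of these variables, so $m\le p^s$. The pivot therefore belongs to at most
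$$sm/p\le s\,m^{1-1/s}\le s\,(kn)^{1-1/s}$$
remaining sets.

By Lemma 4(3), $F$ has a $k$-head form whose bodies are all essential. In this form, the bodies of a given head $x$ contain at most $ks$ variables altogether. By Lemma 5, only these pivots produce clauses with head $x$. No pivot is chosen twice, so Step 3 adds at most $ks\cdot s(kn)^{1-1/s}$ such clauses.

Finally, a variable of $\mathrm{cl}(\emptyset)$ is never extreme. It is the head of the clause from Step 2 only. ∎

## 4 Hiding a circuit in a loop

In the example of the introduction, three bodies needed to start a loop, and each could do so at a different point. The lower bound places a circuit in the loop. Many bodies need to make its output true, and the question is whether they can do so with different heads.

### 4.1 Two traps

A *circuit* $\Gamma$ has a set $R$ of inputs, AND and OR gates with two operands (possibly equal), no constants, and an output gate $z$. Its *nodes* are its inputs and gates.

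Its formula $K(\Gamma)$ has a variable for each node. An AND gate $g$ with operands $u,v$ gives the clause $uv\to g$; an OR gate gives $u\to g$ and $v\to g$. A set $S$ of nodes *fires* $\Gamma$ if $K(\Gamma)\models S\to z$. A firing set of inputs is *accepted*.

The first trap is that an equivalent formula may enter the circuit at any gate. It is not enough that accepted sets overlap. All firing sets must.

**Definition 3.** A circuit is *$L$-crowded* if, for every sequence $S_1,\dots,S_p$ of firing sets, some node belongs to at least $p/L$ of them.

The second trap is that feeding the output back to the inputs makes all accepted sets equivalent, which destroys inequivalence. The way out is suggested by Liberatore's cyclic inequivalent formula
$$\{ab\to x,\ bx\to c,\ ac\to d,\ d\to x\}.$$
Its cycle works only when both $a$ and $b$ are true, and then these two variables derive all of it anyway. Bichoupan [Bic22] likewise hides an arbitrary closure system inside a convex geometry.

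Here the loop has $s$ stages, each opened by any of $w$ guards. This gives $w^s$ bodies that share one circuit. The stages also add places where the loop can be entered, but at most $sw$ of them.

### 4.2 The formula

Let $s\ge2$ and $w,b\ge1$ be integers, and let $\rho=\lceil w/b\rceil$. The case of two heads is $b=1$. The variables of $F(\Gamma,s,w,b)$ are:

- the nodes of $\Gamma$;
- the *guards* $a_{i,v}$, for $1\le i\le s$ and $1\le v\le w$;
- the *relays* $d_{i,j}$, for $1\le i\le s$ and $1\le j\le\rho$.

The index $i$ is the *stage*. A *key* is a set made of one guard of each stage; there are $w^s$ keys. Write $d_0$ for $z$, and $d_i$ for the last relay $d_{i,\rho}$ of stage $i$. The formula consists of $K(\Gamma)$ and the following clauses:

$$
\begin{array}{lll}
\text{guard clauses:} & d_{i-1}\,a_{i,v}\to d_{i,\lceil v/b\rceil} & \text{for all } i,v,\\
\text{chain clauses:} & d_{i,j}\to d_{i,j+1} & \text{for all } i \text{ and } j<\rho,\\
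\text{return clauses:} & d_s\to r & \text{for all } r\in R,\\
\text{start clauses:} & A\to z & \text{for every key } A.
\end{array}
$$

All bodies have size at most $s$. A key derives $z$, then $d_1,\dots,d_s$, and then all inputs.

**Lemma 6.** *$F(\Gamma,s,w,b)$ is inequivalent.*

*Proof.* No guard is a head, so no cycle of the graph contains a guard. The other variables form $s+1$ blocks: the nodes, and the relays of each stage. The edges within a block form no cycle. The edges between blocks go from each block to the next in cyclic order. Every cycle therefore uses a return clause and a guard clause of every stage.

Let $\mathrm{cl}(X)=\mathrm{cl}(Y)=C$ and $D=\mathrm{cl}(X\cap Y)$. The sets $X,Y,C,D$ contain the same guards. Let $F'$ consist of the clauses with body in $C$ and head in $C\setminus D$.

If $C$ contains a key, then $R\subseteq D$, and $F'$ has no return clause. Otherwise, $C$ has no guard of some stage, and $F'$ has no guard clause of that stage. In both cases, the graph of $F'$ has no cycle.

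Suppose $C\ne D$. Some $x\in C\setminus D$ then has no predecessor in $C\setminus D$ in the graph of $F'$. This variable is missing from $X$ or from $Y$, but follows from both. It is therefore the head of a clause $B\to x$ with $B\subseteq C$. This clause is in $F'$, so $B\subseteq D$ by the choice of $x$. Since $D$ is a model, $x\in D$, a contradiction. ∎

Disjoint accepted sets let the keys use different heads.

**Lemma 7.** *If $\Gamma$ accepts $m$ pairwise disjoint sets and $w^s\le bm$, then $F(\Gamma,s,w,b)$ has head number at most $b+1$.*

*Proof.* Assign one of these sets $R_A$ to each key $A$, using each set at most $b$ times. Replace the start clause $A\to z$ with the clauses $A\to r$ for $r\in R_A$. The original formula entails the new clauses. Together with $K(\Gamma)$, they entail the start clauses. The result is therefore equivalent.

An input is the head of one return clause and at most $b$ new clauses. A gate is the head of at most two clauses. A relay is the head of at most $b$ guard clauses and one chain clause. ∎

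In a crowded circuit, every equivalent formula repeats some head many times.

**Lemma 8.** *If $\Gamma$ is $L$-crowded, then $F=F(\Gamma,s,w,b)$ satisfies*
$$\mathrm{hn}(F)\ge\frac{w^s}{s\rho+L}.$$

*Proof.* Let $G$ be an equivalent $h$-head formula. No guard is a head in $G$, since making that guard false and all other variables true gives a model of $F$.

For a key $A$, let $S_A$ be the set of heads of the clauses of $G$ whose bodies contain $A$ and no other guard. A clause contributes to at most one key. Each variable therefore belongs to $S_A$ for at most $h$ keys.

The claim is that $S_A$ contains a relay, or its nodes fire $\Gamma$. Suppose neither holds. Then $S_A$ consists of nodes, and its closure $U$ under $K(\Gamma)$ does not contain $z$. The set $A\cup U$ violates a start clause. It therefore violates a clause $B\to x$ of $G$, so that $B\subseteq A\cup U$ and $x\notin A\cup U$.

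For every $a\in A$, the set $(A\cup U)\setminus\{a\}$ is a model of $F$: it satisfies $K(\Gamma)$, and contains no key, no relay and not $z$. It does not contain $x$, so it does not contain $B$. This proves $A\subseteq B$. But then $x\in S_A\subseteq U$, a contradiction.

There are $s\rho$ relays, so $S_A$ contains a relay for at most $hs\rho$ keys. For the other keys, $S_A$ fires $\Gamma$; these are at most $hL$ because $\Gamma$ is $L$-crowded. Hence $w^s\le h(s\rho+L)$. ∎

## 5 Crowded circuits

Lemmas 7 and 8 call for circuits that either accept almost as many disjoint sets as they have nodes, or are crowded with a small $L$. This section obtains them from satisfiability.

The construction draws on work on the least weight of an accepted input. Creating a gap with a disperser is due to Umans [Uma99]. Marx [Mar13] used a conjunction over hash functions to control a monotone circuit on small sets. Composing a monotone instance with itself to enlarge a gap appears in [ABMP01].

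### 5.1 Sieves

A *sieve* is a breadth-first search through binary strings. It acts on a set $M\subseteq\{0,1\}^\Lambda$, initially containing the zero string only. It depends on a parameter $T\subseteq Q$, where $Q=\{0,1\}^\ell$ has $q=2^\ell$ elements. It consists of a fixed sequence of steps of two kinds.

- *Open position $i$:* add to $M$ a copy of each of its strings with bit $i$ changed from zero to one. No position is opened twice.
- *Test $I$ against $Y$:* keep the strings whose bits in the positions $I$ form a word of $Y$. Here $I$ is a tuple of at most $\ell$ positions. The set $Y$ is either fixed, or is $T$ with $|I|=\ell$.

As long as $M$ stays small, a monotone circuit can follow the search.

**Lemma 9.** *Given a sieve and a positive integer $W$, a monotone circuit with constants and with inputs $Q$ can be built such that, for every $T\subseteq Q$:*

1. *if the sieve ends with $M\neq\emptyset$, the circuit accepts $T$;*
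2. *if it ends with $M=\emptyset$, and $|M|\le W$ throughout, the circuit rejects $T$.*

*The construction takes time polynomial in $\Lambda$, $q$, $W$ and the number of steps.*

*Proof.* Let $p$ be the least prime larger than both $q$ and $\Lambda W^2$. Consider the following linear forms over $\mathbb F_p$:

- the fingerprints $f_\alpha(u)=\sum_{i=1}^{\Lambda}u_i\alpha^i$, for $\alpha\in\mathbb F_p$;
- for each tested tuple $I$, the form $r_I(u)$ that reads the bits of $u$ in $I$ as a binary number.

Words are identified with the numbers they represent, all smaller than $p$. Two different binary strings have the same fingerprint for at most $\Lambda$ values of $\alpha$. If $|M|\le W$, some fingerprint is therefore injective on $M$.

After each step, the circuit has a wire $[f=\beta,\,g=\gamma]$ for all forms $f,g$ in this list and all $\beta,\gamma\in\mathbb F_p$. A *witness* of this wire is a string $u\in M$ with $f(u)=\beta$ and $g(u)=\gamma$. Two invariants are maintained:

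(a) a wire that has a witness is true;

(b) if $|M|\le W$ has held so far, every true wire has a witness.

Initially, a wire is the constant true if $\beta=\gamma=0$, and false otherwise.

After opening position $i$, the new wire $[f=\beta,\,g=\gamma]$ is defined from the old ones as
$$[f=\beta,\,g=\gamma]\ \vee\ [f=\beta-f(e_i),\,g=\gamma-g(e_i)],$$
where $e_i$ is the $i$-th unit vector. Linearity preserves both invariants.

After testing $I$ against $Y$, the new wire is
$$\bigvee_{y\in\{0,1\}^{|I|}}\Bigl([y\in Y]\wedge\bigwedge_{\alpha\in\mathbb F_p}\ \bigvee_{v\in\mathbb F_p}\bigl([f_\alpha=v,\,f=\beta]\wedge[f_\alpha=v,\,g=\gamma]\wedge[f_\alpha=v,\,r_I=y]\bigr)\Bigr).$$
The term $[y\in Y]$ is a constant if $Y$ is fixed, and the input $y$ if $Y$ is $T$.

A witness $u$ that survives the test makes this expression true with $y=r_I(u)$ and $v=f_\alpha(u)$. This proves (a).

For (b), let $y\in Y$ make the expression true. Choose $\alpha$ such that $f_\alpha$ is injective on $M$ before the test. For some $v$, the three old wires are true, so each has a witness. These witnesses all have fingerprint $v$, and are therefore the same string. That string survives the test and is a witness of the new wire.

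The output is the final wire $[f_0=0,\,f_0=0]$. Since $f_0$ is the zero form, every string of $M$ witnesses it. The two claims follow from the invariants. Each step has polynomially many wires, each defined with $O(p^3)$ binary gates. ∎

### 5.2 Keeping the search small

A search through all assignments of a formula has exponential width. It is narrowed by requiring certain hash values of each partial assignment to lie in $T$.

These values come from the extractor of Guruswami, Umans and Vadhan [GUV09, Theorem 1.5]. The following case of their theorem is used.

> For all $N$ and $\ell$ with $2\le 2\ell\le N$, there is a function $E:\{0,1\}^N\times\{0,1\}^\sigma\to\{0,1\}^\ell$ with $\sigma=O(\log N)$, computable uniformly in time polynomial in $N$, with the following property. If $x$ is uniform on any set of at least $2^{2\ell}$ strings, and $y$ is uniform and independent of $x$, then $E(x,y)$ is within statistical distance $1/4$ of the uniform distribution.

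A consequence is
$$|T|<q/2\quad\Longrightarrow\quad\bigl|\{x\mid E(x,y)\in T\text{ for all }y\}\bigr|<q^2.\tag{1}$$
Otherwise, drawing $x$ from this set would put $E(x,y)$ in $T$ with probability one, while the uniform probability of $T$ is less than $1/2$.

**Lemma 10.** *There is an integer constant $c\ge1$ with the following property. Let $\varphi$ be a 3CNF with $N$ variables and at most $N$ clauses, and let $q=2^\ell$ with $3\le\ell\le N/2$. A circuit $\Delta$ with $q$ inputs and at most $(Nq)^c$ nodes can be built in time polynomial in $N$ and $q$, such that:*

1. *if $\varphi$ is satisfiable, $\Delta$ accepts at least $q/N^c$ pairwise disjoint sets;*
2. *if $\varphi$ is unsatisfiable, every accepted set has at least $q/2$ elements.*

*Proof.* A sieve can evaluate a Boolean gate with at most two operands on all its strings. It opens a fresh position, and tests that this position holds the value of the gate. It can thus evaluate any Boolean circuit, including one with negations. The size of $M$ doubles at each such opening and is restored by the following test.

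The first $N$ positions hold an assignment $x$ to the variables of $\varphi$. For $i=1,\dots,N$, the sieve performs the following round:

- open position $i$;
- for each $y\in\{0,1\}^\sigma$, compute $E(x,y)$ in fresh positions and test the result against $T$.

The positions of $x$ that are not yet opened are zero. After the last round, the sieve tests each clause of $\varphi$. The numbers of positions and of steps are polynomial in $N$.

Suppose $|T|<q/2$. At the end of a round, each string of $M$ is determined by its first $N$ bits $x$, and satisfies $E(x,y)\in T$ for all $y$. By (1), fewer than $q^2$ strings remain. Opening the next position and evaluating a gate multiply this number by at most four. Hence $|M|\le4q^2$ throughout. Let $\Delta_0$ be the circuit of Lemma 9 for $W=4q^2$.

If $\varphi$ is unsatisfiable, the sieve always ends empty. The circuit $\Delta_0$ then rejects every set of size less than $q/2$.

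If $x$ satisfies $\varphi$, let $x^{(i)}$ be $x$ with all bits after the $i$-th set to zero. Let
$$P=\{E(x^{(i)},y)\mid 1\le i\le N,\ y\in\{0,1\}^\sigma\}.$$
With $T=P$, the assignment $x$ survives all tests, so $\Delta_0$ accepts $P$. The size of $P$ is at most $N2^\sigma$, which is bounded by a polynomial in $N$ independent of $q$.

Define $\Delta$ to accept $T$ if $T=Q$, or if $\Delta_0$ accepts some translate $T\oplus j$ with $j\in Q$. Here $\oplus$ is bitwise addition modulo two. This takes $q$ copies of $\Delta_0$ with permuted inputs. Translation preserves size, which gives Point 2.

In the satisfiable case, $\Delta$ accepts $P\oplus j$ for every $j$. Each of these sets meets $P\oplus j'$ for at most $|P|^2$ values of $j'$. A greedy choice gives at least $q/|P|^2$ disjoint ones. This is Point 1 for a large enough constant $c$.

Finally, $\Delta$ accepts $Q$. It rejects $\emptyset$, because for $T=\emptyset$ the sieve becomes empty in its first round. Its function is therefore not constant, and the constants can be propagated away. ∎

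### 5.3 A tree of circuits

In the unsatisfiable case, the accepted sets of $\Delta$ overlap heavily. Yet $\Delta$ has many more gates than inputs, and these offer other ways to fire it. Both defects are removed by arranging copies of $\Delta$ in a tree. Each copy is then small compared with the whole, so only a few firing sets can enter at its gates without sharing one.

**Lemma 11.** *For every fixed $\delta>0$, a polynomial algorithm turns a 3CNF $\varphi$ into an integer $m$ and a circuit $\Gamma$ with at most $m^{1+\delta}$ nodes, such that:*

1. *if $\varphi$ is satisfiable, $\Gamma$ accepts $m$ pairwise disjoint sets;*
2. *if $\varphi$ is unsatisfiable, $\Gamma$ is $m^\delta$-crowded.*

*The integer $m$ is polynomially bounded, and is at least the number of variables of $\varphi$.*

*Proof.* Fix an integer $t\ge2$ with $\delta(t-1)\ge2c+1$. By adding unused variables, assume that $\varphi$ has $N$ variables and at most $N$ clauses, with $N$ large. Let $q=2^\ell$ be the least power of two that is at least $N^{ct}$, and let $m=q^{t-1}$. Since $\ell=O(\log N)$, Lemma 10 applies. Its circuit $\Delta$ has $Z\le q^{2c}$ nodes.

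Take the complete $q$-ary tree of height $t$. Its leaves are the inputs of $\Gamma$. Each internal vertex holds a copy of $\Delta$, whose inputs are the outputs of its children. The output of $\Gamma$ is that of the root. There are at most $q^t$ copies, so $\Gamma$ has at most
$$q^{t+2c}=m\,q^{2c+1}\le m^{1+\delta}$$
nodes.

Suppose $\varphi$ is satisfiable. Identify the leaves with $Q^t$. If $\Delta$ accepts $P_1,\dots,P_t$, then $\Gamma$ accepts $P_1\times\dots\times P_t$. Choosing the factors from the disjoint sets of Lemma 10 gives at least $(q/N^c)^t\ge q^{t-1}=m$ pairwise disjoint products.

Suppose $\varphi$ is unsatisfiable. Let $S_1,\dots,S_p$ fire $\Gamma$, and let $h$ be the largest number of them containing the same node. Call a node *active for $i$* if $K(\Gamma)$ derives it from $S_i$. Let $\mu_j$ be the largest number of indices for which the output of a single vertex of height $j$ is active. Leaves have height zero, so $\mu_0\le h$.

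Consider a copy of $\Delta$ at height $j\ge1$. At most $Zh$ of the sets $S_i$ contain one of its gates. For any other index, its output is active only if $\Delta$ accepts its active inputs, which requires at least $q/2$ of them. Each of its $q$ inputs is active for at most $\mu_{j-1}$ indices. At most $2\mu_{j-1}$ indices can therefore have $q/2$ active inputs. This proves
$$\mu_j\le Zh+2\mu_{j-1}.$$

The root is active for all indices. Since $2^{t+1}\le q$,
$$p=\mu_t\le2^{t+1}Zh\le q^{2c+1}h\le m^\delta h.$$
This is the definition of being $m^\delta$-crowded. ∎

## 6 The threshold

Define
$$\tau_s(n,k)=k\cdot\min\{\,n,\ (kn)^{1-1/s}\,\}.$$
Consider an inequivalent formula with $n$ variables, bodies of size at most $s$ and head number at most $k$. The better of Lemma 1 and Theorem 1 finds an equivalent form with at most $s^2\tau_s(n,k)$ clauses per head. The next theorem shows that no power of $n$ can be saved.

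**Theorem 2.** *Fix an integer $s\ge2$, a rational $\kappa$ with $0\le\kappa\le s-1$, and $0<\varepsilon<1/2$. Let $k=1+\lfloor n^\kappa\rfloor$. On inequivalent formulae $F$ with $n$ variables and bodies of size at most $s$, it is NP-hard to distinguish*
$$\mathrm{hn}(F)\le k\qquad\text{from}\qquad\mathrm{hn}(F)>n^{-\varepsilon}\,\tau_s(n,k).$$

*Proof.* Fix a rational $\delta$ with $0<\delta\le\varepsilon/3$. Apply Lemma 11 to a 3CNF $\varphi$, padded so that $m$ is large enough for the estimates below. Set
$$n=2\lceil m^{1+\delta}\rceil,\qquad b=\lfloor n^\kappa\rfloor=k-1,\qquad w=\lfloor(bm)^{1/s}\rfloor.$$

Since $b\le n^{s-1}$ and $m=o(n)$, it follows that $w=o(n)$. The guards and relays number at most $2sw\le n/2$, and $\Gamma$ has at most $n/2$ nodes. Add unused inputs to $\Gamma$ until $F=F(\Gamma,s,w,b)$ has exactly $n$ variables. This preserves Points 1 and 2 of Lemma 11. The formula is built in polynomial time, and is inequivalent by Lemma 6.

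If $\varphi$ is satisfiable, $w^s\le bm$ and Lemma 7 give $\mathrm{hn}(F)\le k$.

If $\varphi$ is unsatisfiable, Lemma 8 applies with $L=m^\delta\le n^\delta$. Since $b\ge k/2$ and $m=\Omega(n^{1-\delta})$, its numerator is
$$w^s\ge bm/2^s=\Omega(k\,n^{1-\delta}).$$
Since $\rho\le1+w/b\le1+2(kn)^{1/s}/k$, its denominator is
$$s\rho+L=O\bigl(n^\delta\max\{1,\ (kn)^{1/s}/k\}\bigr).$$
The ratio is $\Omega(n^{-2\delta}\tau_s(n,k))$. For large $n$, this exceeds $n^{-\varepsilon}\tau_s(n,k)$. ∎

The case of two heads is $\kappa=0$.

**Corollary 1.** *Fix $s\ge2$. Given an inequivalent formula with $n$ variables, bodies of size at most $s$ and head number at most two, an equivalent formula with at most $4s^2n^{1-1/s}$ clauses per head can be found in polynomial time. Unless P = NP, no polynomial algorithm guarantees $O(n^\gamma)$ clauses per head on these inputs for any $\gamma<1-1/s$.*

*Proof.* The first claim is Theorem 1 with $k=2$. For the second, note that $\tau_s(n,2)\ge2n^{1-1/s}$, and take $\varepsilon<\min\{1/2,\,1-1/s-\gamma\}$. Run the supposed algorithm, within its time bound, on a formula from Theorem 2. Check that its output is equivalent to the input and respects the promised bound. For large $n$, the check succeeds exactly when $\varphi$ is satisfiable. ∎

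In particular, equivalence to a two-head formula is NP-complete, and is hard already on inequivalent formulae with three literals per clause. It is in NP because a two-head formula has at most $2n$ clauses.

The relays are the price of inequivalence. Without that requirement they can be removed, and the exponent rises to one.

**Corollary 2.** *Fix $0<\varepsilon<1$. On formulae $F$ with $n$ variables and bodies of size at most two, not necessarily inequivalent, it is NP-hard to distinguish $\mathrm{hn}(F)\le2$ from $\mathrm{hn}(F)>2n^{1-\varepsilon}$.*

*Proof.* Take $\Gamma$ and $m$ from Lemma 11 with $\delta=\varepsilon/3$. Let $F$ consist of $K(\Gamma)$, the clauses $z\to r$ for $r\in R$, and the clauses $a_v\to z$ for $m$ new variables $a_v$. It has $n\le2m^{1+\delta}$ variables.

If $\Gamma$ accepts disjoint sets $R_1,\dots,R_m$, replace each $a_v\to z$ with the clauses $a_v\to r$ for $r\in R_v$. This gives an equivalent two-head formula.

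If $\Gamma$ is $m^\delta$-crowded, the proof of Lemma 8 applies with the singletons $\{a_v\}$ as keys and with no relays. Indeed, a set of nodes that satisfies $K(\Gamma)$ and omits $z$ is still a model. Hence $\mathrm{hn}(F)\ge m^{1-\delta}=\Omega(n^{1-2\delta})$, which exceeds $2n^{1-\varepsilon}$ for large $n$. ∎

Liberatore looked for a description of single-head equivalence as simple as the closure of Horn models under intersection. Conditions of that kind quantify universally over a few sets of variables and apply a polynomial test, so they are in coNP. For two heads, no such condition comes close to a characterization, unless NP = coNP.

**Corollary 3.** *Fix $s\ge2$ and $0<\varepsilon<1/2$, and consider inequivalent formulae with bodies of size at most $s$. Let a property in coNP hold for all those with head number at most two. Unless NP = coNP, it also holds for such formulae with arbitrarily large $n$ and head number greater than $2n^{1-1/s-\varepsilon}$.*

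*Proof.* Otherwise, after padding $\varphi$, the formula built in Theorem 2 for $\kappa=0$ has the property exactly when $\varphi$ is satisfiable. This places satisfiability in coNP. ∎

## 7 Conclusions

Inequivalence makes one clause per head easy to reach whenever it is possible. That guarantee does not extend to two. With bodies of size at most $s$, polynomial time reaches $O(n^{1-1/s})$ clauses per head, and a smaller exponent would imply P = NP.

Both bounds come from the same count. A two-head formula has $O(n)$ essential sets. If each has at most $s$ variables, they can be assigned pivots so that each pivot serves $O(n^{1-1/s})$ of them. The worst arrangement takes one variable from each of $s$ groups in every possible way, and these are the keys of the lower bound.

The lower bounds concern the rewriting that precedes forgetting. They limit how far it can reduce the branching of the replacement algorithm, and say nothing about methods that forget in other ways. They also assume that the variables stay the same: with auxiliary variables, the clauses of a head can always be spread along a chain.

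The exponents are tight, but a factor $n^\varepsilon$ separates the upper and lower bounds. Whether that factor can be replaced by a power of $\log n$ is left open.

## References

[ABMP01] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1), 2001.

[BCM26] E. Boros, O. Čepek and K. Makino. A polynomial time approximation for the minimization of implication systems and Horn CNFs. arXiv:2611.20239, 2026.

[BG14] E. Boros and A. Gruber. Hardness results for approximate pure Horn CNF formulae minimization. *Annals of Mathematics and Artificial Intelligence*, 71(4), 2014.

[Bic22] T. Bichoupan. Complexity results for implication bases of convex geometries. arXiv:2211.08524, 2022.

[DOV25] O. Defrain, A. Ohana and S. Vilmin. Translating between the representations of an acyclic convex geometry of bounded degree. arXiv:2506.24052, 2025.

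[EJ85] P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geometriae Dedicata*, 19, 1985.

[GD86] J.-L. Guigues and V. Duquenne. Familles minimales d'implications informatives résultant d'un tableau de données binaires. *Mathématiques et Sciences Humaines*, 95, 1986.

[GUV09] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[HK95] P. L. Hammer and A. Kogan. Quasi-acyclic propositional Horn knowledge bases: optimal compression. *IEEE Transactions on Knowledge and Data Engineering*, 7(5), 1995.

[Lib20a] P. Liberatore. Common equivalence and size after forgetting. arXiv:2006.11152, 2020.

[Lib20b] P. Liberatore. One head is better than two: a polynomial restriction for propositional definite Horn forgetting. arXiv:2009.07497, 2020.

[Mai80] D. Maier. Minimum covers in the relational database model. *Journal of the ACM*, 27(4), 1980.

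[Mar13] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1), 2013.

[MNV26] A. Meunier, L. Nourine and S. Vilmin. Characterizing the optimum bases of a convex geometry using quasi-closed hypergraphs. arXiv:2603.14615, 2026.

[Uma99] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 1999.
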